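# Multigraph Augmentation against Simultaneous Vertex and Edge Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed sequence of integers $h(0)>h(1)>\cdots>h(k-1)>0$, we study the problem of adding the fewest edges to a multigraph so that the deletion of any $i<k$ vertices leaves an $h(i)$-edge-connected multigraph. We prove a formula for the optimum that holds for every $h$ once the optimum exceeds a constant depending on $h$. We deduce that the problem is polynomially solvable for every fixed $h$ with $k\le2$, whereas for each $k\ge3$ it is NP-complete for some fixed $h$, such as $h=(42,6,5)$. For fixed $f$ and $g$, augmenting a graph to survive $f$ vertex failures together with $g$ edge failures is polynomially solvable if $\min\{f,g\}\le1$, and NP-complete if $f\ge4$ and $g\ge53$. Simultaneous augmentation to $\ell$-edge-connectivity and $k$-vertex-connectivity is polynomially solvable for all fixed $\ell$ and $k$.

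**Keywords:** undirected multigraph, mixed connectivity, graph augmentation, edge-splitting, NP-completeness.

## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with $n$ vertices. A *requirement* is a sequence of integers $h(0)>\cdots>h(k-1)>0$, extended by $h(i)=0$ for $i\ge k$. We write $\ell=h(0)$. We call $G$ *$h$-connected* if $G-S$ is $h(|S|)$-edge-connected for every $S\subseteq V$ with $|S|\le n-2$. This amounts to a lower bound on the connectivity function of Beineke and Harary [1]. The *mixed-connectivity augmentation problem* MCAP($h$) asks for a smallest set $F$ of new edges such that $G+F$ is $h$-connected. Parallel edges are allowed, and the optimal value is denoted by $\mathrm{opt}(G)$.

The basic example is *$(f,g)$-tolerance*: the graph stays connected when any $f$ or fewer vertices and $g$ or fewer edges fail together. For $n\ge f+2$ this is $h$-connectivity with $h(i)=f+g+1-i$ for $i\le f$ and $k=f+1$, since an unused vertex failure can take the place of an edge failure.

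Several requirements are well understood. Edge-connectivity augmentation ($k=1$) was solved by Watanabe and Nakamura [23], and through edge-splitting by Cai and Sun [3] and Frank [8]. For vertex-connectivity ($h(i)=k-i$), Eswaran and Tarjan [7] solved $k=2$, and Végh [22] solved augmentation by one. Jackson and Jordán [14] gave a polynomial algorithm for each fixed $k$, together with a formula for large optimal values. Korhonen and Thorup [16] recently proved fixed-parameter tractability in the target connectivity and the number of new edges, even when these come from a prescribed list.

Less is known when both kinds of failure matter. Ishii, Nagamochi and Ibaraki [11] combined biconnectivity with arbitrary local edge-connectivity requirements, which includes $h=(\ell,1)$. They also solved $h=(\ell,2,1)$ for fixed $\ell$ [12]. For $h=(\ell,k-1,\ldots,1)$ and a $(k-1)$-connected input they obtained an additive error $O(\ell)$ [13]. Among the linear requirements of Kaneko and Ota [15], the case $h=(2b,b)$ was solved by Durand de Gevigney and Szigeti [5]; see also [10]. None of these results covers $(f,g)$-tolerance in general. Bonnet and Cabello [2] showed that even testing it is hard when $f$ and $g$ are part of the input, but for fixed values the test is easy.

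In this paper we treat all fixed requirements and obtain three results.

1. For every $h$, once $\mathrm{opt}(G)$ exceeds a constant depending on $h$, it equals the value of a covering problem on the vertices (Theorem 3.1).
2. MCAP($h$) is polynomially solvable if $k\le2$, if $h$ is nearly linear, or if $h$ is the maximum of zero and two integer linear functions (Theorem 3.2).
3. For each $k\ge3$, MCAP($h$) is NP-complete for some $h$. So is augmentation to $(f,g)$-tolerance for all fixed $f\ge4$ and $g\ge53$ (Theorem 7.1).

Thus, unless P = NP, one vertex failure, as in [11], is the most that can be combined with every fixed uniform edge requirement in polynomial time. We know of no earlier hardness result for a fixed uniform requirement with unrestricted new edges of unit cost.

We follow the two-phase method of [3, 8], first choosing the end vertices of the new edges and then pairing them, and we separate large and small optima as in [14]. The usual uncrossing arguments fail for general $h$. We replace them by a bound derived from important separators and by a random pairing.

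Section 2 contains definitions and a lower bound. Section 3 states the algorithm and the properties on which it rests, and Sections 4–6 prove these properties. Section 7 proves NP-completeness, and Section 8 lists the cases left open.

## 2 Preliminaries

### 2.1 Definitions

The requirement $h$ is fixed throughout, and all constants, including those in $O(\cdot)$, may depend on it. We often use

$$h(i)\ge h(j)+(j-i)\quad(0\le i\le j\le k),\qquad\text{in particular}\quad h(j)+j\le\ell. \tag{2.1}$$

Let $c_G(X,Y)$ be the number of edges between disjoint sets $X$ and $Y$, let $\Gamma(X)$ be the set of neighbors of $X$ outside $X$ in $G$, and let $p(G)$ be the number of components of $G$. A nonempty vertex set is *connected* if it induces a connected subgraph. Components are identified with their vertex sets. A *violation* in a multigraph $H$ on $V$ is a partition $(X,S,Y)$ of $V$ with $X,Y\ne\emptyset$ and $c_H(X,Y)<h(|S|)$, where $S$ may be empty. Thus $H$ is $h$-connected if and only if it has no violation.

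We view a function $m:V\to Z^+$ as placing $m(v)$ *tokens* on each vertex $v$. For disjoint sets $X\neq\emptyset$ and $S$, define

$$\mathrm{val}(X,S)=m(X)+c_G(X,V-X-S),\qquad w(X)=m(X)+|\Gamma(X)|.$$

We call $w(X)$ the *weight* of $X$. It is subadditive, and $w(X)\le\mathrm{val}(X,S)+|S|$. The set $X$ is *satisfied* if

$$\mathrm{val}(X,S)\ge h(|S|)\quad\text{for all } S\subseteq V-X. \tag{2.2}$$

The function $m$ is a *cover* if all nonempty sets are satisfied. This can be tested in polynomial time by minimum cut computations. Replacing $X$ by a component of $G[X]$ does not increase val, so only connected sets need to be checked. In a minimal cover every token lies in a connected set for which (2.2) holds with equality for some $|S|<k$. Such a set has weight at most $\ell$.

If $m$ is a cover, $|S|<k$ and $C$ is a component of $G-S$, then

$$m(C)\ge h(|\Gamma(C)|)\ge1. \tag{2.3}$$

### 2.2 Lower Bounds

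Let $m[S]=\max_{v\in S}m(v)$, with $m[\emptyset]=0$. A cover is *$M$-admissible* if $m(V)\le2M$ and

$$p(G-S)-1+m[S]\le M\quad\text{for all } S \text{ with } |S|<k. \tag{2.4}$$

Let $\gamma(G)$ be the least integer $M$ for which an $M$-admissible cover exists. Let $\tau(G)$ be the least value of $m(V)$ over all covers.

**Lemma 2.1 (Lower Bound)** $\gamma(G)\le\max\{\mathrm{opt}(G),5\ell^3\}$.

**Proof:** Let $m$ be the degree function of an optimal solution $F$. It satisfies (2.2) whenever $X\cup S\ne V$. At most $|F|-m[S]$ edges of $F$ avoid $S$, and they connect $G-S$, so (2.4) holds with $M=|F|$. Hence $m$ is $|F|$-admissible unless $m(V-S)<\ell$ for some $|S|<k$.

In that case $F$ has fewer than $2\ell$ end vertices. It contains at most $\ell$ copies of each edge, so $|F|\le4\ell^3$. Adding $\ell$ tokens to each of $\min\{k,n\}$ vertices gives a $5\ell^3$-admissible cover. $\square$

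### 2.3 Sets of Small Weight

We use the following form of the theorem on important separators [4, 18]. For nonadjacent vertices $x,z$ and an integer $r$, there is a family of at most $4^r$ vertex separators between $x$ and $z$, each of size at most $r$, with this property: for any separator $W$ between $x$ and $z$ of size at most $r$, some member leaves reachable from $x$ every vertex that $W$ does.

Part (i) below is a version of the known anti-isolation lemma; see [20].

**Lemma 2.2** Let $x\in V$, $q\geq1$ and $m:V\to Z^+$ be arbitrary.

(i) Let $Z_1,\ldots,Z_t$ be connected sets containing $x$, each with at most $q$ neighbors. If each $Z_i$ contains a vertex $y_i$ that lies in no other $Z_j$, then $t\le(q+1)4^{q+1}$.

(ii) The connected sets of weight at most $q$ that contain $x$ have at most $\Delta_q:=2q(q+1)4^{q+1}$ tokens in their union.

**Proof:** (i) Add a vertex $z$ and, for each $i$, a vertex $y_i'$ adjacent to $y_i$ and $z$. The set $\Gamma(Z_i)\cup\{y_i'\}$ separates $x$ from $z$. The corresponding member of the family for $r=q+1$ leaves $y_i$ reachable, so it contains $y_i'$. The members have at most $(q+1)4^{q+1}$ vertices altogether.

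(ii) For each token $y$ in the union, choose such a set $Z_y$ containing it, and draw arcs from $y$ to the other tokens of $Z_y$. All out-degrees are less than $q$, so at least a $1/(2q)$ fraction of the tokens form an independent set. Apply (i) to them. $\square$

**Lemma 2.3** Let $m$ be a cover and $|S|<k$. If a connected set $Z$ contains $v\in S$, then $v$ is adjacent to at most $w(Z)$ components of $G-S$.

**Proof:** Such a component either lies in $Z$, and then contains a token of $Z$ by (2.3), or contains a vertex of $\Gamma(Z)$. $\square$

### 2.4 Edge-Splitting

Put $L=3\ell$. A vertex is *light* if it lies in a connected set of weight at most $L$. A *state of size $M$* is a pair $(G,m)$ such that $m$ is an $M$-admissible cover, $m(V)=2M$, and every token is on a light vertex.

To *split* two tokens is to remove them and add an edge between their vertices. This increases no weight, so light vertices stay light. A pairing $F$ of all tokens is *feasible* if each pair joins distinct vertices and $G+F$ is $h$-connected.

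Fix a state, and let $|R|<k$.

- A *leaf* of $R$ is a component $C$ of $G-R$ with $m(C)=1$. By (2.3), $\Gamma(C)=R$, $|R|=k-1$ and $h(k-1)=1$. Let $\nu(R)$ be the number of leaves of $R$.
- A *link* of $R$ is a component $C$ of $G-R$ with $m(C)=2$ and $\Gamma(C)=R$. By (2.3), $h(|R|)\le2$ and $|R|\ge k-2$.
- The set $R$ is *heavy* if it contains no light vertex. It is *rich* if more than $2L$ components of $G-R$ have neighbor set $R$.
- Two tokens are *near* if they lie in a common connected set of weight at most $2L$. They are *siblings* if they lie in leaves of the same heavy set.

By Lemma 2.3, no connected set of weight at most $2L$ meets a rich set $R$. Hence a rich set is heavy, and tokens in different components of $G-R$ are not near.

A leaf has weight $k$, so it avoids every heavy set. It follows that, for distinct heavy sets $R$ and $R'$,

$$\text{the leaves of $R'$ are disjoint from those of $R$, and all lie in one component of } G-R. \tag{2.5}$$

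Indeed, two intersecting leaves would contain each other, giving $R=R'$, and all leaves of $R'$ are adjacent to a common vertex of $R'-R$.

**Lemma 2.4** In a state, splitting two tokens that are neither near nor siblings leaves a cover.

**Proof:** Suppose that (2.2) fails for $(X,S)$ after $x$ and $y$ are split, with $X$ connected in the new graph. Since val has decreased, we may assume $x\in X$ and $y\in X\cup S$. All values below are taken before the splitting.

If $y\in S$, then $\mathrm{val}(X,S)=h(|S|)$. Here $y\in\Gamma(X)$, since otherwise $(X,S-y)$ would fail (2.2). As $y$ is light and $w(X)\le\ell$, the tokens are near.

If $y\in X$, then $\mathrm{val}(X,S)\le h(|S|)+1$. If $G[X]$ is connected, the tokens are near. Otherwise $G[X]$ has two components, each of value at least $h(|S|)$. Then $h(|S|)=1$ and both are leaves of $S$. If $S$ is heavy, the tokens are siblings. If not, they lie in a connected set of weight at most $2k+L\le2L$. Every case is a contradiction. $\square$

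## 3 An Algorithm for MCAP($h$)

We consider three classes of requirements.

- **(A)** $k\le2$.
- **(B)** $h$ is *nearly linear*: $h(i)+h(j)\le h(i')+h(j')+1$ for all nonnegative integers with $i,j<k$ and $i+j=i'+j'$.
- **(C)** $h(i)=\max\{0,a_1-b_1i,a_2-b_2i\}$ for some positive integers $a_1,b_1,a_2,b_2$.

Only the running time of Step I depends on $h$ being in one of these classes. The constant $N_0$ is chosen in Section 6, and then $N\ge6\ell^3$ is chosen in Section 5.

**Algorithm MC-AUGMENT**

**Input:** A multigraph $G$.

**Output:** A smallest set $F$ such that $G+F$ is $h$-connected.

**Step I (Finding a cover):** Examine all sets of at most $N$ new edges. If one of them is a solution, output a smallest one and halt. Otherwise compute $\gamma(G)$ and a $\gamma(G)$-admissible cover.

**Property 3.1** If $h$ belongs to (A), (B) or (C), then Step I can be executed in polynomial time. $\square$

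**Step II (Normalization):** Convert the cover into a state.

**Property 3.2** Suppose $\mathrm{opt}(G)>N$. From any $M$-admissible cover, a state $(G,m')$ of size between $N_0$ and $M$ can be constructed in polynomial time. $\square$

**Step III (Edge-splitting):** While the size exceeds $N_0$, split two tokens so that the result is again a state. At size $N_0$, find a feasible pairing by enumeration. Output all new edges.

**Property 3.3** Every state of size at least $N_0$ has a feasible pairing. $\square$

Step III can always continue. Split any pair of a feasible pairing. As in Lemma 2.1, the other pairs certify (2.4), and also (2.2) for $X\cup S\ne V$. For $X\cup S=V$, condition (2.2) holds because $m(S)\le kL$ and $N_0$ is large. A suitable pair is therefore found in polynomial time by testing all pairs.

**Theorem 3.1** For every requirement $h$ there is a constant $N$ such that every multigraph $G$ satisfies
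$$\max\{\mathrm{opt}(G),N\}=\max\{\gamma(G),N\}.$$
If $h(k-1)\ge2$, this value also equals $\max\{\lceil\tau(G)/2\rceil,N\}$.

**Proof:** Lemma 2.1 gives one inequality. If $\mathrm{opt}(G)>N$, then Properties 3.2 and 3.3 give $\mathrm{opt}(G)\le\gamma(G)$.

Now let $h(k-1)\ge2$. It suffices to show that a minimum cover $m$ satisfies (2.4) for $M=\max\{\lceil\tau(G)/2\rceil,6\ell\}$. If $m[S]=0$, this holds because every component of $G-S$ has at least two tokens. If $v\in S$ carries a token, at most $\ell$ components are adjacent to $v$ by Lemma 2.3, and the others have at least three tokens by (2.3). Hence $p(G-S)+m[S]\le2M/3+2\ell\le M$. $\square$

**Theorem 3.2** For every fixed $h$ in (A), (B) or (C), MC-AUGMENT solves MCAP($h$) in polynomial time. This includes $(f,g)$-tolerance for fixed $f,g$ with $\min\{f,g\}\le1$, and simultaneous $\ell$-edge-connectivity and $k$-vertex-connectivity for fixed $\ell\ge k$.

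**Proof:** The first statement follows from Properties 3.1–3.3 and Theorem 3.1. Tolerance with $f\le1$ is in (A). For $g\le1$, we have $h(i)=f+g+1-i$ for $i\le f$. For larger $i$, $h(i)$ is at least this value, except for a possible loss of one at $i=f+1$. Since $i'+j'\le2f$, the loss occurs at most once, so $h$ is in (B). The last example is $h(i)=\max\{0,\ell-\ell i,k-i\}$, which is in (C). $\square$

## 4 Step I

For given $M$, condition (2.4) consists of the test $p(G)-1\le M$ and upper bounds on the individual values $m(v)$. Only polynomially many values of $M$ need to be tried. To prove Property 3.1, it is therefore enough to find a minimum cover subject to given integer bounds $m\le u$.

For pairs $(X,S)$ and $(X',S')$ with $X\cap X'\neq\emptyset$, put
$$S^\vee=(S\cup S')-(X\cup X'),\qquad S^\wedge=((X\cup S)\cap(X'\cup S'))-(X\cap X').$$
Then $|S^\vee|+|S^\wedge|=|S|+|S'|$, and the standard submodular inequality gives

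$$\mathrm{val}(X\cup X',S^\vee)+\mathrm{val}(X\cap X',S^\wedge)\le\mathrm{val}(X,S)+\mathrm{val}(X',S'). \tag{4.1}$$

A connected set $X$ is a component of $G-\Gamma(X)$. Hence the connected sets with at most $2\ell$ neighbors can be listed in polynomial time.

**Proof of Property 3.1 for (C):** For nonempty $X$ and $j=1,2$, let
$$\rho_j(X)=\max_{S\subseteq V-X}\{a_j-b_j|S|-c_G(X,V-X-S)\}.$$
By (4.1), each $\rho_j$ is supermodular on pairs of sets with nonempty intersection. For two such integer functions, the system $0\le m\le u$, $m(X)\ge\rho_1(X)$, $m(X)\ge\rho_2(X)$ defines an integral polytope, by the polymatroid intersection theorem [6, 9]. Its integer points are the covers with $m\le u$. Only the inequalities of connected sets with fewer than $\ell$ neighbors are needed, so linear programming finds an optimal vertex in polynomial time. $\square$

For (A) and (B) we use dynamic programming over extreme sets, a notion that goes back to [23]. For any $m$, let
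$$\mathrm{def}(X)=\max_{S\subseteq V-X}\{h(|S|)-\mathrm{val}(X,S)\},\qquad \mathrm{def}(\emptyset)=0,$$
and let $S_X$ attain the maximum. A nonempty set $X$ is *$m$-extreme* if $\mathrm{def}(X)>\mathrm{def}(X')$ for every proper subset $X'$, including $\emptyset$. Such a set is connected, has weight less than $\ell$, and has $|S_X|<k$.

Every unsatisfied set contains an extreme set of at least the same deficiency. So if $m'\ge m$ satisfies all $m$-extreme subsets of a set $A$, it satisfies all nonempty subsets of $A$.

**Claim 4.1** Let $h$ be in (A) or (B), and let $\mathcal X$ be a family of $m$-extreme sets whose intersection graph is connected. Then the union of $\mathcal X$ has weight at most $2\ell$.

**Proof:** In case (B), build the union by repeatedly adding a member $X$ that meets the current union $U$ and is not contained in it. By (4.1),
$$\mathrm{def}(U\cup X)\ge\mathrm{def}(U)+\mathrm{def}(X)-\mathrm{def}(U\cap X)-1\ge\mathrm{def}(U).$$
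The final union thus has positive deficiency, and hence weight less than $\ell$.

In case (A), keep only the maximal members of $\mathcal X$. For distinct members with $X\cap Y\ne\emptyset$, draw an arc $X\to Y$ if $S_X\cap Y\ne\emptyset$. Every such pair has an arc in at least one direction. Otherwise, counting edges gives
$$\mathrm{val}(X-Y,S_X)+\mathrm{val}(Y-X,S_Y)\le\mathrm{val}(X,S_X)+\mathrm{val}(Y,S_Y),$$
which contradicts extremeness. Also, since $|S_X|\le1$, any two out-neighbors of $X$ meet.

Choose $Y$ to be reachable from as many members as possible. We show that all members reach $Y$. If not, some $X$ that does not reach $Y$ meets some $X_0$ that does. Choose $X_0$ as close to $Y$ as possible. Then $X_0\to X$. If $X_0\ne Y$, then $X$ meets the next set on a shortest path from $X_0$ to $Y$, contrary to the choice of $X_0$. If $X_0=Y$, then more members reach $X$ than $Y$, again a contradiction.

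Start with $(U,S)=(Y,S_Y)$ and add the members in order of distance to $Y$. Each new member $X$ meets $U$ and has $S_X=\{z\}\subseteq U$, so $S^\vee=S-X$. We replace $(U,S)$ by $(U\cup X,S-X)$.

If $S\cap X=\emptyset$, then $S^\wedge=\{z\}$, and extremeness gives $\mathrm{val}(U\cap X,\{z\})\ge\mathrm{val}(X,\{z\})$. By (4.1), $\mathrm{val}(U,S)$ does not increase. If $S\cap X\ne\emptyset$, then $S$ becomes empty and the value increases by less than $\ell$. This happens at most once, so at the end $w(U)\le\mathrm{val}(U,S)+|S|\le2\ell$. $\square$

**Proof of Property 3.1 for (A) and (B):** A subproblem is either $(V,0)$ or a pair $(A,m)$ in which $A$ is connected, $m\le u$ is supported on $A$, and $w(A)\le2\ell$. There are polynomially many subproblems. Let $\varphi(A,m)$ be the least $m'(A)$ over all $m'$ with $m\le m'\le u$ that satisfy every nonempty subset of $A$. It is $\infty$ if there is no such $m'$.

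Fix $a\in A$, and let $m'$ be optimal. Choose a minimal $m_1$ with $m\le m_1\le m'$ that satisfies all connected subsets of $A$ containing $a$. Each token of $m_1-m$ lies in a connected set that contains $a$ and has $m_1$-weight at most $\ell$. By Lemma 2.2(ii), $m_1(A)\le2\ell+\Delta_\ell$.

We therefore enumerate all functions $m_1$ on $A$ that have this bounded size, lie between $m$ and $u$, and satisfy the connected subsets of $A$ containing $a$. For each of them, the $m_1$-extreme subsets of $A$ avoid $a$. They can be found by comparing deficiencies in the list of connected sets with few neighbors. Let $A_1,\ldots,A_r$ be the unions of the components of their intersection graph. These sets are disjoint and smaller than $A$, and each $(A_i,m_1|_{A_i})$ is a subproblem by Claim 4.1. By the observation before that claim,
$$\varphi(A,m)=\min_{m_1}\Big\{m_1\Big(A-\bigcup_iA_i\Big)+\sum_i\varphi(A_i,m_1|_{A_i})\Big\}.$$
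This recurrence yields a minimum cover with $m\le u$ in polynomial time. $\square$

## 5 Step II

**Proof of Property 3.2:** Remove tokens until the cover $m$ is minimal, and let $t=m(V)$. Every token now lies in a connected set of weight at most $\ell$.

Both sides of any violation in $G$ contain tokens. Hence joining every two vertices that carry tokens by $\ell$ parallel edges gives a solution, and $\mathrm{opt}(G)\le\ell t^2$. By choosing $N$ large, we may assume that $t$ exceeds $2N_0$ and every other constant needed below.

By (2.3), $p(G-S)\le t$ for $|S|<k$. So $m$ remains admissible if we replace $M$ by $\min\{M,t+\ell\}$. It remains to add $e=2M-t\le2t$ tokens while keeping (2.4). Assume $e>0$. We will keep $m'\le3m$, so that all tokens stay on light vertices.

If $p(G-S)\le M-3\ell$ for every $S$ with $|S|<k$ and $m[S]>0$, then any $m'$ with $m\le m'\le3m$ and $m'(V)=2M$ will do.

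Otherwise, take such a set $S$ with $p(G-S)>M-3\ell$ and a vertex $v\in S$ carrying a token. Put $R=S-v$. By Lemma 2.3, $G-R$ has more than $M-4\ell$ components, and each has at least $h(|R|)\ge2$ tokens. Hence $e=O(1)$, and all but $O(1)$ tokens lie in components with exactly two tokens. By (2.3), these components are links of $R$, and $|R|=k-2$. Choose $e$ of them, and in each add one token to a vertex that already has one.

Let $y$, in the link $C$, be such a vertex. We check the inequality $p(G-S')-1+m'(y)\le M$ for $S'\ni y$ with $|S'|<k$. If $R\not\subseteq S'$, the links avoiding $S'$ lie in one component of $G-S'$, so $p(G-S')=O(1)$ and the inequality holds. Otherwise $S'=R+y$. The graph $G[C-y]$ has at most $2-m(y)$ components, and so
$$p(G-S')-1+m'(y)\le p(G-R)+1\le M,$$
where the last step uses $2p(G-R)\le t<2M$. $\square$

## 6 Step III

We prove Property 3.3 by distinguishing three cases: some set has many leaves, some set has many links, or neither holds.

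Call $S$ *tight* if (2.4) holds with equality. Summing over the components $C$ of $G-S$ for a tight set $S$ gives

$$\sum_C(m(C)-2)=2m[S]-2-m(S)\le L. \tag{6.1}$$

Each leaf contributes $-1$, and all other terms are nonnegative.

A splitting never increases the left side of (2.4). A splitting as in Lemma 2.4 therefore produces a state if it decreases that left side for every tight set. The next claim is used when no further splitting is needed.

**Claim 6.1** Let $R$ be rich, let $F$ be a pairing, and put $H=G+F$. Then $H$ is $h$-connected if the following two conditions hold.

(a) $H$ has no violation $(X,S,Y)$ with $S\supseteq R$.

(b) $V-R$ has a partition into unions of components of $G-R$ with this property: for each class $D$ and each $a\in R$, there are paths in $H$ to $a$ from the partners of all tokens of $D$, which avoid $D\cup(R-a)$ and are disjoint except at $a$.

**Proof:** Let $(X,S,Y)$ be a violation. By (a) and symmetry, there is a vertex $a\in R\cap Y$. Every other vertex of $R$ has more than $\ell$ internally disjoint paths to $a$, so $R\cap X=\emptyset$. Choose a class $D$ with $X_0=X\cap D\ne\emptyset$, and put $S_0=S\cap(D\cup R)$.

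The edges of $G$ counted in $\mathrm{val}(X_0,S_0)$ go from $X$ to $Y$. For each token of $X_0$, its pair followed by its path contains a further edge from $X$ to $Y$ or a vertex of $S-S_0$. These are distinct for distinct tokens. Hence
$$c_H(X,Y)+|S-S_0|\ge\mathrm{val}(X_0,S_0)\ge h(|S_0|)\ge h(|S|)+|S-S_0|,$$
a contradiction. $\square$

**Claim 6.2** Let $Q_1=\Delta_{2L}+5L$. A state in which some set $R$ has at least $Q_1$ leaves has a feasible pairing.

**Proof:** Reserve $Q_1$ leaves of $R$, and call the other components of $G-R$ and their tokens *free*. The set $R$ is rich and has no token. By (2.4), there is a free component and $M\ge Q_1$. We use induction on $M$.

If $M=Q_1$, there is exactly one free component $D$, and it has $Q_1$ tokens. Pair them with the reserved tokens. Then $H-R$ is connected, which is condition (a). For (b), take the components as classes. The paths for $D$ run through the leaves, and the path for a leaf runs through $D$ and another leaf. So Claim 6.1 applies.

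Let $M>Q_1$. Suppose that $S\neq R$ is tight, and let $R'\notin\{R,S\}$ be heavy. The leaves of $R$ that avoid $S$ lie in one component of $G-S$, and the same holds for $R'$. By (2.5) and (6.1),
$$\nu(S)\ge Q_1+\nu(R')-2(k-1)-4-L>\nu(R')+2L.$$
The same argument without $R'$ gives $\nu(S)>2L$, so $S$ is rich.

Let $R^*$ be a heavy set other than $R$ with the most leaves, provided that it has more than $2L$ of them. Otherwise $R^*$ is undefined. We have shown that only $R$ and $R^*$ can be tight. We now choose free tokens $x$ and $y$.

*Case 1: There are at least two free components.* If $R^*$ is defined, take $x$ in a leaf of $R^*$. Otherwise take $x$ in a free component that is not a leaf. Such a component exists because at most $M+1-Q_1$ free components carry $2M-Q_1$ tokens. Take $y$ in another free component. These tokens are not near, and by (2.5) they are not siblings. They lie in different components of $G-R$, and also of $G-R^*$ when $R^*$ is defined.

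*Case 2: There is one free component.* Then $R$ is not tight. If $R^*$ is defined, then $\nu(R^*)\le p(G-R^*)-1\le M$, since the reserved tokens are not in leaves of $R^*$. There are $2M-Q_1>M$ free tokens, so we can take $x$ in a leaf of $R^*$ and a free token $y$ in no leaf of $R^*$. They lie in different components of $G-R^*$, and are neither near nor siblings. If $R^*$ is undefined, no set is tight. A free token then has at most $2L$ siblings and is near at most $\Delta_{2L}$ tokens, so some two free tokens are neither near nor siblings.

In both cases, splitting $x$ and $y$ gives a state of size $M-1$ with the same reserved leaves. $\square$

**Claim 6.3** There is a constant $Q_2$ such that a state in which some set $R$ has at least $Q_2$ links has a feasible pairing.

**Proof:** We first choose a large constant $N_1$, and put $Q_2=3N_1$. Reserve $Q_2$ links of $R$ and call all other tokens *free*. We use induction on the number of free tokens. By Claim 6.2, we may assume that every set has fewer than $Q_1$ leaves.

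*Case 1: There are more than $N_1$ free tokens.* If no set is tight, split two free tokens that are neither near nor siblings.

Suppose that $S$ is tight. By (6.1), all tokens lie in components of $G-S$ with exactly two tokens, apart from a number bounded independently of $N_1$. For large $N_1$, some $R'\subseteq S$ therefore has more than $Q_1+2L+k$ links that contain free tokens. Choose free tokens $x,y$ that lie in two different such links and are not siblings. They are not near, because $R'$ is rich.

Every tight set $S'$ contains $R'$. Otherwise the links of $R'$ avoiding $S'$ would lie in one component of $G-S'$, contradicting (6.1). Hence $S'=R'$ or $S'=R'+v$ for some vertex $v$. Note that $R'$ has no token. If $x$ or $y$ is on $v$, the splitting decreases $m[S']$. Otherwise it decreases $p(G-S')$. So we obtain a state with fewer free tokens and the same reserved links.

*Case 2: There are $2u\le N_1$ free tokens.* Let $G_0$ be $G-R$ without the reserved links. If $u=0$, then $G_0$ is empty, and we pair the tokens so that the links form a ring.

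Otherwise, join the links into $u$ chains of at least three links each, leaving one unpaired token at each end of each chain. Given a pairing $F_0$ of the free tokens, in which loops are allowed, replace each pair by a chain whose end tokens are paired with the two tokens of that pair. This gives a pairing $F$ without loops.

For condition (b), take $V(G_0)$ and the individual links as classes. The partners of the tokens of $G_0$ lie in distinct links, and so do the partners for a link in the ring or in the interior of a chain. Consider a link at the end of a chain. One partner is in the next link, which is interior. The other is in a component $C$ of $G_0$. If $C$ is a leaf, it is adjacent to $a$. If not, another token of $C$ leads to a different end link, and from there to $a$. So (b) holds.

Condition (a) says that $H-R$ is

1. connected, if $h(|R|)=1$;
2. 2-edge-connected, if $h(|R|)=2$ and $|R|=k-1$;
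3. 2-edge-connected and without a cut vertex, if $|R|=k-2$.

By (2.2), deleting an edge from a link in situations 2 and 3, or a vertex in situation 3, leaves only pieces that contain a token. This proves (a) for the ring. For $u>0$, it shows that it suffices to obtain the required property in the graph $K$ formed from $G_0+F_0$ by subdividing each edge of $F_0$ once. We improve $F_0$ by *switching*, that is, replacing pairs $xy,x'y'$ by $xx',yy'$, as in [11]. Note that $M=u+Q_2$.

In situation 1, (2.4) gives $p(G_0)\le u+1$. If $K$ is disconnected, some edge of $F_0$ therefore lies on a cycle. Switching it with an edge of $F_0$ in another component reduces $p(K)$.

In situations 2 and 3, the graph obtained by joining a new vertex to all tokens of $G_0$ is 2-edge-connected by (2.2). A vertex of even degree in a 2-edge-connected multigraph can be split off completely while preserving 2-edge-connectivity [17]. This gives a suitable $F_0$ in situation 2.

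In situation 3, choose among these pairings one that minimizes $\sum_{v\in V(G_0)}p(K-v)$. Suppose that $K$ has a cut vertex $v$. It belongs to $G_0$, since the other vertices have degree two. If no edge of $F_0$ lies on a cycle of $K-v$, then
$$p(K-v)=p(G_0-v)+m(v)-u\le1$$
by (2.4) for $R+v$, a contradiction.

So an edge of $F_0$ lies on a cycle in a component $T_1$ of $K-v$. By (2.3), another component $T_2$ contains a subdivision vertex. This vertex lies on a cycle in $K[T_2+v]$. Switching the two corresponding edges merges these disjoint cycles into one cycle through all their vertices. Therefore $K$ stays 2-edge-connected, no $p(K-v')$ increases, and $p(K-v)$ decreases. This contradicts the choice of $F_0$.

Thus (a) holds, and Claim 6.1 applies. $\square$

The remaining case adapts the counting and switching methods used for random regular graphs; see [24].

**Claim 6.4** A state of sufficiently large size $M$, in which every set has fewer than $Q_1$ leaves and fewer than $Q_2$ links, has a feasible pairing.

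**Proof:** Let $F$ be a uniformly random pairing, and let $\eta$ be the binary entropy function. We exclude violations with many tokens on both sides by counting, and the other violations by forbidding short cycles.

*Many tokens on both sides.* A *trace* is the token set of a set $X$ for which some $S\subseteq V-X$ satisfies $|S|<k$ and $|S|+c_G(X,V-X-S)\le\ell$. We show that the number of traces of size $j\le M$ is at most

$$M^{O(1)}\,2^{(2M/3)\eta(j/2M)}. \tag{6.2}$$

By Lemma 2.2(i), the connected sets with at most $\ell$ neighbors that contain a given token shatter only token sets of bounded size. A family on $2M$ points that shatters no $d+1$ points has at most $(2M+1)^d$ members [21]. So there are $M^{O(1)}$ possibilities for the token set of any one component of $G[X]$.

All but at most $\ell$ components of $G[X]$ are components of $G-S$. By the hypothesis, all but $O(1)$ of those have at least three tokens. Group the latter by their neighbor sets $R\subseteq S$, and call a group *large* if it has at least $k+1$ members. Only $O(1)$ components lie outside large groups, which gives $M^{O(1)}$ possibilities for their tokens.

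The set $R$ of a large group is determined by one token from each of $k+1$ members. Indeed, suppose that $R'$, with $|R'|<k$, also places these tokens in distinct components with neighbor set $R'$. It avoids two of the $k+1$ members, and a vertex of $R-R'$ would connect them. So $R\subseteq R'$, and equality follows by symmetry.

There are thus $M^{O(1)}$ possibilities for the union $S'$ of the sets $R$ of the large groups. The members of these groups are at most $j/3$ of the at most $2M/3$ components of $G-S'$ with three or more tokens. The entropy bound for binomial sums now gives (6.2).

If $(X,S,Y)$ is a violation in $G+F$, then the token set of $X$ is a trace, and at most $b=\ell+kL$ pairs leave it. By symmetry, the probability that at most $b$ pairs leave a given set of $j$ tokens equals the fraction of $j$-sets with this property for a fixed pairing. For $j\le M$ this is at most
$$(2M+1)^b\sum_{i\le j/2}\binom Mi\Big/\binom{2M}j\le M^{O(1)}\,2^{-M\eta(j/2M)}.$$
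Consequently, the probability of a violation with $q<m(X)\le M$ is at most
$$M^{O(1)}2^{-(M/3)\eta(q/2M)}\le M^{O(1)}(q/2M)^{q/6},$$
where the exponent $O(1)$ does not depend on $q$. Fix a constant $q$ for which this tends to zero as $M\to\infty$.

*Few tokens on one side.* Define a graph $B$ on the tokens by joining two tokens if they are siblings or lie in a common connected set of weight at most $q+2L$. It has bounded degree, by Lemma 2.2(ii) and (2.5). A *short cycle* is a cycle of the multigraph $B+F$ that contains a pair of $F$ and has length at most $q+2$. Cycles of length two count.

Suppose that there is no short cycle. Then $F$ has no loop. Suppose also that $(X,S,Y)$ is a violation with $m(X)\le q$. We may assume that $X$ is connected in $G+F$. Let $C_1,\ldots,C_r$ be the components of $G[X]$.

The tokens of each $C_i$ form a clique in $B$. So do the tokens on a vertex $v\in S$, and these are adjacent to the tokens of $C_i$ if $v\in\Gamma(C_i)$. It follows that the pairs inside $X$ form a tree on $C_1,\ldots,C_r$. It also follows that each $v\in S$ receives at most one pair from $X$, and none if $v\in\Gamma(X)$. Let $S'$ be the set of vertices of $S$ that receive one. Then
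$$c_{G+F}(X,Y)=\sum_i\mathrm{val}(C_i,S-S')-2(r-1)-|S'|\ge r\,h(|S-S'|)-2(r-1)-|S'|.$$
If $r=1$ or $h(|S-S'|)\ge2$, this is at least $h(|S|)$ by (2.1), a contradiction.

Otherwise $r\geq 2$, $h(|S|)=1$, $S'=\emptyset$ and $c_{G+F}(X,Y)=0$. Two end nodes of the tree are then leaves of $S$. As in Lemma 2.4, their tokens are siblings or near, and so they close a short cycle. This is again a contradiction.

*Avoiding short cycles.* It remains to show that the probability of having no short cycle is bounded away from zero. There are $O(M^r)$ possible short cycles with $r$ pairs, and each occurs with probability $O(M^{-r})$. So, for some constant $t_0$, at least half of all pairings have at most $t_0$ pairs on short cycles. Let $\Omega_t$ be the set of pairings with exactly $t$ such pairs.

Take $F\in\Omega_t$ with $1\le t\le t_0$, and a pair $xy$ on a short cycle. There are $M-O(1)$ pairs $x'y'$ that lie on no short cycle and are at distance more than $q+2$ from $\{x,y\}$ in $B+F$. Switch $xy$ with one of them to obtain $F'$.

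By the distance condition, no short cycle contains exactly one new pair. A short cycle containing both would contain a path from $x'$ to $y'$ that forms a short cycle with $x'y'$ in $B+F$. Hence $F'\in\Omega_0\cup\cdots\cup\Omega_{t-1}$.

Conversely, $F$ is determined by $F'$, $x$ and $y$, and $y$ is within distance $q+2$ of $x$ in $B+F'$. So each $F'$ arises in $O(M)$ ways. Therefore $|\Omega_t|=O(|\Omega_0|+\cdots+|\Omega_{t-1}|)$, and $\Omega_0$ contains a constant fraction of all pairings.

Every violation has a side with at most $M$ tokens. For large $M$, some pairing in $\Omega_0$ is therefore feasible. $\square$

Claims 6.2–6.4 prove Property 3.3, and with it Theorems 3.1 and 3.2.

## 7 NP-Completeness

**Theorem 7.1** Suppose that the positive values of the fixed requirement $h$ end with one of the sequences

(I) $\ell_0,\ g+2,\ g+1$, where $g\ge4$ and $\ell_0\ge8g+10$;

(II) $g+5,\ g+4,\ g+3,\ g+2,\ g+1$, where $g\ge53$.

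Then the decision version of MCAP($h$) is NP-complete, even for simple input graphs.

Case (I) includes $h=(42,6,5)$ and gives examples for every $k\ge3$. Case (II) includes $(f,g)$-tolerance for $f\ge4$ and $g\ge53$. Membership in NP is clear. Let $t$ be the number of values of $h$ that precede the stated sequence.

Minimum vertex cover is NP-hard in 2-connected cubic graphs [19]. Let $J$ consist of two disjoint copies of a large such graph. By Petersen's theorem, $J$ has a perfect matching, which we fix.

We first build a labelled *skeleton*. It has a path $v_1v_2v_3v_4$ for each vertex $v$ of $J$, an *edge node* $\varepsilon$ for each edge of $J$, and one further node $o$. The node of the matching edge at $v$ is joined to $v_3$. The nodes of the other two edges at $v$ are joined to $v_1$ and $v_4$, respectively. These skeleton edges receive the following labels.

| | $v_1v_2$ | $v_2v_3$ | $v_3v_4$ | $v_1\varepsilon$ | $v_3\varepsilon$ | $v_4\varepsilon$ |
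|---|---|---|---|---|---|---|
| (I) | $(0,g)$ | $(1,2)$ | $(0,g+2)$ | $(1,g-2)$ | $(1,0)$ | $(1,0)$ |
| (II) | $(1,4)$ | $(4,0)$ | $(1,8)$ | $(0,g)$ | $(3,0)$ | $(0,g-4)$ |

For a node set $P$, let $(s(P),e(P))$ be the sum of the labels of the edges leaving $P$, and put
$$\delta(P)=h(t+s(P))-e(P).$$

The *port* of $\varepsilon$ at $v$ is $\{v_1\}$, $\{v_2,v_3\}$ or $\{v_4\}$, according as $\varepsilon$ is joined to $v_1$, $v_3$ or $v_4$. Let $P_\varepsilon$ consist of $\varepsilon$ and its two ports. Join $\varepsilon$ to $o$ with the label that makes the sum for $P_\varepsilon$ equal to $(0,\ell_0-1)$ in case (I) and $(4,g)$ in case (II). This label is nonnegative. Its second entry is at least $\ell_0-4g-5\ge\ell_0/2$ in case (I), and at least $g-24$ in case (II).

The *designated* sets are all sets $\{v_1,v_2\}$, $\{v_2,v_3,v_4\}$ and $P_\varepsilon$.

**Claim 7.1** A connected node set $P$ with $o\notin P$ has $\delta(P)=1$ if it is designated, and $\delta(P)\le0$ otherwise.

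**Proof:** If $P$ has no edge node, it is a subpath of some $v_1v_2v_3v_4$. The claim then follows from this table of label sums.

| Indices in $P$ | (I) | (II) |
|---|---|---|
| 1 | $(1,2g-2)$ | $(1,g+4)$ |
| 2 | $(1,g+2)$ | $(5,4)$ |
| 3 | $(2,g+4)$ | $(8,8)$ |
| 4 | $(1,g+2)$ | $(1,g+4)$ |
| 1, 2 | $(2,g)$ | $(4,g)$ |
| 2, 3 | $(1,2g+2)$ | $(5,12)$ |
| 3, 4 | $(3,2)$ | $(7,g-4)$ |
| 1, 2, 3 | $(2,2g)$ | $(4,g+8)$ |
| 2, 3, 4 | $(2,g)$ | $(4,g)$ |
| 1, 2, 3, 4 | $(3,g-2)$ | $(3,2g-4)$ |

By construction, $\delta(P_\varepsilon)=1$. Now let $P$ contain an edge node $\varepsilon$, and suppose $\delta(P)\ge1$. Two edges to $o$ would contribute at least $h(t)$ to $e(P)$, so $\varepsilon$ is the only edge node in $P$.

In case (I), $e(P)\ge\ell_0/2>g+2$ forces $s(P)=0$. Thus $P$ is a union of components of the subgraph formed by the edges with positive first entry. Apart from $\{o\}$, these components are the sets $P_{\varepsilon'}$. Hence $P=P_\varepsilon$.

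In case (II), no edge $v_1\varepsilon'$ or $v_4\varepsilon'$ leaves $P$, since otherwise $e(P)\ge2g-28\ge g+5$. This leaves three choices for the part of $P$ at each end $v$ of $\varepsilon$.

- If $\varepsilon$ is joined to $v_1$, the index sets $\{1\},\{1,2\},\{1,2,3\}$ contribute $1,4,4$ to $s(P)$.
- If $\varepsilon$ is joined to $v_4$, the index sets $\{4\},\{3,4\},\{2,3,4\}$ contribute $1,7,4$.
- If $\varepsilon$ is joined to $v_3$, the index sets $\{2,3\},\emptyset,\{3\}$ contribute $2,3,5$.

The port is always the unique smallest choice. Since $s(P)\le4=s(P_\varepsilon)$, we get $P=P_\varepsilon$. $\square$

We now construct $G$. Replace each node by a clique with at least $2\ell$ vertices. For a skeleton edge with label $(s,e)$, add $s$ *joint vertices* adjacent to all vertices of both cliques, and $e$ *direct edges* between the cliques. Take the cliques large enough that all direct edges are pairwise disjoint and each clique has a vertex on no direct edge. Finally, add $t$ *apex vertices* adjacent to all other vertices. The graph $G$ is simple and has polynomial size.

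**Claim 7.2** $\tau(G)$ is the minimum size of a node set that meets all designated sets.

**Proof:** For a designated set $P$, let $X_P$ consist of its cliques and the joint vertices between them. By Claim 7.1, every cover has a token in $X_P$. Map each token on a clique to its node, and each token on a joint vertex to either of its two nodes. The image meets all designated sets.

Conversely, let $T$ meet all designated sets. In the clique of each node of $T$, put one token on a vertex that is on no direct edge. Suppose that (2.2) fails for $(X,S)$, so that $|S|+\mathrm{val}(X,S)<\ell$.

Each clique, with $S$ removed, lies entirely inside or entirely outside $X$. A joint or apex vertex outside $S$ lies on the same side as all the cliques to which it is attached. So the cliques inside $X$ form a nonempty node set $P$. This is not the set of all nodes, since $|T|\ge2\ell$ for large $J$.

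Hence $S$ contains the $t$ apex vertices and the $s(P)$ joint vertices of the edges leaving $P$. Each further vertex of $S$ removes at most one token or direct edge from the count, and lowers $h(|S|)$ by at least one. Consequently
$$|T\cap P|<\delta(P),\qquad\text{and so}\qquad |T\cap P|+s(P)+e(P)<\ell.$$

The sets $P_\varepsilon$ are disjoint, connected and adjacent to $o$, and each meets $T$. If $o\in P$, each of them contributes at least one to the left side of the second inequality, which is impossible for large $J$.

So $o\notin P$. A component $P'$ of $P$ has $\delta(P')\ge\delta(P)\ge1$. By Claim 7.1 it is designated and $\delta(P)=1$. But $T$ meets $P'$, which contradicts $|T\cap P|<\delta(P)$. $\square$

**Proof of Theorem 7.1:** In a set that meets all designated sets, an edge node can be replaced by a node of one of its ports, and $v_3$ can be replaced by $v_2$. The minimum in Claim 7.2 is therefore the vertex cover number of the graph obtained from $J$ by subdividing each non-matching edge twice. Here $v_2$ represents $v$, and $v_1,v_4$ are the subdivision vertices next to it.

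There are $|V(J)|$ non-matching edges, and each double subdivision increases the vertex cover number $\mathrm{vc}$ by one. Hence $\tau(G)=|V(J)|+\mathrm{vc}(J)$, which is even. Since $h(k-1)\ge2$ and $J$ is large, Theorem 3.1 gives
$$\mathrm{opt}(G)=\tfrac12\big(|V(J)|+\mathrm{vc}(J)\big).$$
This determines the vertex cover number of the original cubic graph. $\square$

## 8 Conclusion

For every fixed requirement on simultaneous vertex and edge failures, augmentation reduces to choosing the end vertices of the new edges. This choice can be made in polynomial time whenever at most one vertex fails, and it can be NP-hard when two vertices fail.

The classification is not complete. In particular, $(f,g)$-tolerance remains open when $f,g\ge2$ and either $f\le3$ or $g\le52$. The degrees of the polynomial running times depend on $h$, and we have not tried to reduce them. Finally, the requirements treated here are uniform. It remains open whether the case $k=2$ of Theorem 3.2 extends, for every fixed $h$, to additional local edge-connectivity requirements as in [11].
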